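\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathfrak{C}}
\newcommand{\Csm}{\mathfrak{C}_{\mathrm{sm}}}
\newcommand{\supp}{\operatorname{supp}}

\title{A Width Bound without Localization:\\ A Short Proof of the Reachability Trilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control sequence designed on a nominal model may have to be certified from
finitely many one-step transitions of the target system. Suppose a
data-consistent rollout visits a state-input pair that is neither observed nor
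repeated. Huang et al.\ (2026) proved that every reachable tube sound for all
data-consistent model errors then has infinite projected width. Under $C^2$
bounds on the model error and the nominal model, they obtained a plan-dependent
lower bound on the width by adding a small admissible bump to the dynamics.
Their proof of this bound depends on a localization step, which shows that the
perturbed trajectories never return to the bump. We prove the bound, with the
same constants, without that step. We linearize the perturbed dynamics at the
unperturbed trajectory, and one telescoping sum finishes the argument. All
remaining clauses of their theorem follow in a few lines. The proof also covers
admissible perturbations that are analytic or that the trajectory revisits,
provided the deviation bounds fit within the regions where the nominal
derivatives are bounded.
\end{abstract}

\section{Introduction}

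A plan that is safe in simulation can fail on hardware because the two systems
have different dynamics. A pre-execution certifier addresses this risk by
enclosing the possible target trajectories in a reachable tube. When its only
target data are a few one-step transitions, many systems remain possible, and
the tube has to contain a trajectory of each.

\citet{huang2026} quantify the resulting loss of precision. Their main theorem
(Theorems~1 and~2, stated in full as Theorem~S1 of their supplement) has two
levels. With unrestricted model error, one unobserved query forces infinite
projected width, which gives their trilemma. With bounded smooth model error,
the width is bounded below in terms of the sensitivity of the plan to that
query. The first level is immediate from a bump construction, and the work lies
in the second. There the authors prove, by a simultaneous induction, that two
perturbed trajectories stay near a baseline and stay outside the bump. They can
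then expand the unperturbed dynamics along both trajectories and solve a
recursion for the difference.

We observe that the width bound does not depend on whether a trajectory meets
the bump again. The perturbed model error belongs to the declared class, so the
derivative bounds of the class hold inside the bump too. At the later baseline
queries, the perturbed dynamics have the same value and Jacobian as the
unperturbed dynamics. Taylor's inequality needs nothing else.

This note contributes the following.
\begin{itemize}
\item We give a self-contained proof of the whole of Theorem~S1 with its
original constants. The nonlinear width bound comes from one estimate for one
trajectory. It uses no localization, compact support, or distance to the
support.
\item We show by example that the argument applies where localization fails,
and that the coefficient of the second-order term cannot be reduced by a
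universal factor.
\end{itemize}
The pair of systems, the constants, and the argument for the first level are
due to \citet{huang2026}. Their ForeReach certifier and its containment
guarantee are a separate contribution that we do not treat.

\section{Preliminaries and Problem Setup}

\subsection{Preliminaries}

\paragraph{Notation.}
The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norm of linear
and bilinear maps, and $e_k$ is the $k$-th standard basis vector. Empty sums are
zero and empty products are the identity. Empty minima, and positive numbers
divided by zero, are $\infty$.

\paragraph{Calculus.}
Let $F$ be $C^2$ on an open ball about $x$, with $\|DF\|\leq\Lambda$ and
$\|D^2F\|\leq H$ there. For $x+h$ in the ball, the mean-value and Taylor
inequalities are
\begin{equation}
  \|F(x+h)-F(x)\|\leq\Lambda\|h\|,\qquad
  \|F(x+h)-F(x)-DF(x)h\|\leq\tfrac12H\|h\|^2.
  \label{eq:calculus}
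\end{equation}

\subsection{Problem Setup}

\paragraph{Dynamics and observations.}
We use the setting of Theorem~S1 of \citet{huang2026}. Let
$\cZ=\R^n\times\mathsf U$ with $\mathsf U\subseteq\R^m$. A known nominal model
$f_0:\cZ\to\R^n$ and a model error, or residual, $r:\cZ\to\R^n$ generate the
rollout $x_{t+1}=(f_0+r)(x_t,u_t)$ under a fixed plan
$\pi=(u_0,\ldots,u_{T-1})$. The pairs $(x_t,u_t)$ are its queries. The data are
transitions $(z_i,x_i^+)$, $1\leq i\leq N$, with a noise bound
$\sigma\in\R^n_{\geq0}$. They define the consistency class
\[
  \cC:=\{r:\ |x_i^+-f_0(z_i)-r(z_i)|\leq\sigma
  \text{ componentwise for all }i\}.
\]
The bounded smooth class $\Csm$ consists of those $r\in\cC$ that extend to a
$C^2$ map near $\cZ$ with $\|r\|_\infty\leq R_{\max}$, $\|Dr\|\leq H_1$, and
$\|D^2r\|\leq H_2$ on $\cZ$.

\paragraph{Tubes and certifiers.}
Fix an initial set $\cX_0$ and a nonzero linear map $P:\R^n\to\R^p$. A tube
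$(\cX_0,\ldots,\cX_T)$ is sound over a class if $x_t\in\cX_t$ for all $t$, for
every rollout from $\cX_0$ with residual in that class. The projected half-width
of a set is
\[
  \rho_P(S):=\tfrac12\sup_{x,y\in S}\|P(x-y)\|.
\]
A deterministic certifier reads $f_0$, the data, $\sigma$, and $\pi$, and either
abstains or returns a tube. It is $\bar\rho$-informative if it returns a tube
with $\rho_P(\cX_t)\leq\bar\rho$ for all $t$. It therefore suffices to bound the
width of an arbitrary sound tube.

\section{Width Bounds from One Unobserved Query}
\label{sec:statements}

Choose $r_0\in\cC$ and $x_0^0\in\cX_0$. Call the resulting rollout $x_t^0$ the
baseline, and write $z_t^0=(x_t^0,u_t)$.

\begin{assumption}[Data-free query]
\label{ass:free}
For some $\tau\in\{0,\ldots,T-1\}$, the query $z_\tau^0$ lies outside the finite
set $W:=\{z_1,\ldots,z_N\}\cup\{z_t^0:0\leq t<T,\ t\neq\tau\}$.
\end{assumption}

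A \emph{probe} is a $C^2$ function $\phi:\R^{n+m}\to\R$ with
\begin{equation}
  \phi(z_\tau^0)=1,\qquad \phi=0\ \text{ and }\ D\phi=0\ \text{ on }W.
  \label{eq:probe}
\end{equation}
A \emph{bump} is a smooth probe whose support is compact and disjoint from $W$.
Bumps exist because $W$ is finite. Fix a probe and a coordinate $k$, and for
$\alpha\in\R$ put
\[
  r_\alpha:=r_0+\alpha\phi e_k,\qquad
  F_t^\alpha:=(f_0+r_\alpha)(\,\cdot\,,u_t).
\]
Let $x_t^\alpha$ be the rollout of $r_\alpha$ from $x_0^0$, and for an amplitude
$a>0$ let $\delta_t:=x_t^{a}-x_t^{-a}$.

Since $\phi$ vanishes at the samples, every $r_\alpha$ belongs to $\cC$.
Equation~\eqref{eq:probe} also shows that $F_t^\alpha$ sends $x_t^0$ to
$x_{t+1}^0$ for $t\neq\tau$, and to $x_{t+1}^0+\alpha e_k$ for $t=\tau$. Hence
\begin{equation}
  x_t^\alpha=x_t^0\quad(t\leq\tau),\qquad
  x_{\tau+1}^\alpha=x_{\tau+1}^0+\alpha e_k.
  \label{eq:kick}
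\end{equation}
A tube sound over $\cC$ thus contains a whole line in direction $e_k$ at time
$\tau+1$. As $Pe_k\neq0$ for some $k$, this proves the first level.

\begin{theorem}[Unrestricted residuals; \citealp{huang2026}]
\label{thm:A}
Under Assumption~\ref{ass:free}, for every $k$ and $a>0$, the residuals
$r_{\pm a}$ belong to $\cC$, their rollouts agree through time $\tau$, and
$\delta_{\tau+1}=2ae_k$. Every tube sound over $\cC$ satisfies
$\rho_P(\cX_{\tau+1})\geq a\|Pe_k\|$ for all such $k$ and $a$, so
$\rho_P(\cX_{\tau+1})=\infty$.
\end{theorem}

For the second level, let $r_0$ be $C^2$ near $\cZ$. From here on, the index $s$
ranges over $\tau<s<T$.

\begin{assumption}[Nominal derivative bounds]
\label{ass:nominal}
Each $f_0(\cdot,u_s)$ is $C^2$, with bounded first and second derivatives, on an
open ball $\Omega_s$ of radius $\varrho_s>0$ about $x_s^0$.
\end{assumption}

Under this assumption, or when the maps $F_s^0$ are affine, define the gains
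\[
  A_s:=DF_s^0(x_s^0),\qquad G:=A_{T-1}\cdots A_{\tau+1},\qquad g:=\|PGe_k\|,
\]
and let $B_T:=P$ and $B_s:=B_{s+1}A_s$, so that $B_{\tau+1}=PG$. Under
Assumption~\ref{ass:nominal}, the constants of \citet{huang2026} are
\begin{gather*}
  \Lambda_s:=H_1+\sup_{\Omega_s}\|D_xf_0(\cdot,u_s)\|,\qquad
  \overline H_s:=H_2+\sup_{\Omega_s}\|D_x^2f_0(\cdot,u_s)\|,\\
  M_{\tau+1}:=1,\qquad M_{s+1}:=\Lambda_sM_s,\qquad
  C:=\tfrac12\sum_s\|B_{s+1}\|\,\overline H_sM_s^2.
\end{gather*}

Their statement also includes an explicit amplitude range for bumps. Let
$\mu_0,\mu_1,\mu_2$ be the amounts by which $R_{\max},H_1,H_2$ exceed the
suprema over $\cZ$ of $\|r_0\|_\infty,\|Dr_0\|,\|D^2r_0\|$, respectively. With
$b_j:=\sup\|D^j\phi\|$ and $d_s:=\operatorname{dist}(z_s^0,\supp\phi)$, let
$a_\star$ be the smallest of
\[
  a_{\mathrm{class}}:=\min_{j=0,1,2}\frac{\mu_j}{b_j},\qquad
  a_{\mathrm{pass}}:=\min_s\frac{\min\{d_s,\varrho_s\}}{2M_s},\qquad
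  a_{\mathrm{lin}}:=\frac{g}{2C}.
\]
The two rollouts are \emph{localized} if $(x_s^{\pm a},u_s)\notin\supp\phi$ for
every $s$.

\begin{theorem}[Bounded smooth residuals]
\label{thm:B}
Let Assumption~\ref{ass:free} hold with $r_0$ of class $C^2$ near $\cZ$. Fix a
probe $\phi$, a coordinate $k$, and a tube sound over $\Csm$.
\begin{enumerate}
\item[(i)] Let Assumption~\ref{ass:nominal} hold. If $a>0$ satisfies
$r_{\pm a}\in\Csm$ and $aM_s<\varrho_s$ for every $s$, then
\begin{equation}
  \rho_P(\cX_T)\ \geq\ \tfrac12\|P\delta_T\|\ \geq\ ag-Ca^2.
  \label{eq:main}
\end{equation}
\item[(ii)] Let every $F_s^0$ be affine. If $a>0$, $r_{\pm a}\in\Csm$, and the
rollouts are localized, then $\delta_T=2aGe_k$ and
$\rho_P(\cX_T)\geq\tfrac12\|P\delta_T\|=ag$.
\item[(iii)] Let Assumption~\ref{ass:nominal} hold, let $\phi$ be a bump, and
let $g,\mu_0,\mu_1,\mu_2>0$. Then $a_\star>0$. Every $0<a\leq a_\star$ meets the
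hypotheses of \textup{(i)}, gives localized rollouts, and satisfies
$ag-Ca^2\geq ag/2>0$.
\end{enumerate}
\end{theorem}

\citet{huang2026} prove parts (ii) and (iii) and obtain Eq.~\eqref{eq:main} for
bumps with $a\leq a_\star$. Their consequences for certifiers are immediate from
the two theorems.

\begin{corollary}[Trilemma; \citealp{huang2026}]
\label{cor:trilemma}
Under Assumption~\ref{ass:free}, a deterministic certifier that is sound over
the unrestricted class $\cC$ is not $\bar\rho$-informative for any finite
$\bar\rho$. Under the hypotheses of Theorem~\ref{thm:B}\textup{(iii)}, one that
is sound over $\Csm$ is not $\bar\rho$-informative for any
$\bar\rho<\max_{0<a\leq a_\star}(ag-Ca^2)$.
\end{corollary}

\section{Method}
\label{sec:method}

We apply Eq.~\eqref{eq:calculus} to the perturbed map $F_s^\alpha$, which
generates the perturbed rollout wherever that rollout goes.

\begin{proof}[Proof of Theorem~\ref{thm:B}]
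Let $\alpha\in\{a,-a\}$ and $h_t:=x_t^\alpha-x_t^0$. Then
$h_{\tau+1}=\alpha e_k$ by Eq.~\eqref{eq:kick}. Whenever $r_{\pm a}\in\Csm$,
soundness puts both $x_T^{\pm a}$ in $\cX_T$, so
$\rho_P(\cX_T)\geq\frac12\|P\delta_T\|$.

\medskip\noindent\textbf{(i) The width bound.}
By Eq.~\eqref{eq:probe}, the map $F_s^\alpha$ has value $x_{s+1}^0$ and Jacobian
$A_s$ at $x_s^0$. Since $r_\alpha\in\Csm$, its first two derivatives are bounded
by $\Lambda_s$ and $\overline H_s$ on all of $\Omega_s$. If
$\|h_s\|<\varrho_s$, Eq.~\eqref{eq:calculus} therefore gives
\[
  \|h_{s+1}\|\leq\Lambda_s\|h_s\|,\qquad
  \|h_{s+1}-A_sh_s\|\leq\tfrac12\overline H_s\|h_s\|^2.
\]
Iterating the first inequality gives $\|h_s\|\leq aM_s<\varrho_s$ for every $s$.
Telescoping $B_sh_s$ and using the second gives
\begin{equation}
  \|Ph_T-\alpha PGe_k\|
  =\Big\|\sum_sB_{s+1}(h_{s+1}-A_sh_s)\Big\|\leq Ca^2.
  \label{eq:telescope}
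\end{equation}
The points $Px_T^{\pm a}$ are thus within $Ca^2$ of the points
$Px_T^0\pm aPGe_k$, which are $2ag$ apart. This proves Eq.~\eqref{eq:main}.

\medskip\noindent\textbf{(ii) The affine identity.}
Here the hypotheses give $x_{s+1}^\alpha=F_s^0(x_s^\alpha)$, so
$h_{s+1}=A_sh_s$ and $h_T=\alpha Ge_k$.

\medskip\noindent\textbf{(iii) The amplitude range.}
A bump has $b_j<\infty$ and $d_s>0$, so $a_\star>0$. If
$a\leq a_{\mathrm{class}}$, then $ab_j\leq\mu_j$, and $r_{\pm a}\in\Csm$ by the
triangle inequality. If also $a\leq a_{\mathrm{pass}}$, then
$aM_s<\min\{d_s,\varrho_s\}$. Thus (i) applies, and its estimate
$\|h_s\|\leq aM_s<d_s$ yields localization as a by-product. Finally,
$a\leq a_{\mathrm{lin}}$ means $Ca^2\leq ag/2$.
\end{proof}

\section{Examples}
\label{sec:examples}

The proof is now complete. The first two examples show that it works when
localization is false. The third shows that the second-order term it retains is
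necessary. In the scalar examples, $n=m=1$, $\mathsf U=\R$, $P=1$,
$\cX_0=\{0\}$, $r_0=0$, $\tau=0$, and there is one sample, with observed
residual zero.

\subsection{A Rollout That Returns to the Bump}

Let $f_0(x,u)=Kx-u$, $\pi=(0,1,0)$, and $R_{\max}=H_1=H_2=1$, with the sample at
$(2,0)$. The baseline queries are $(0,0)$, $(0,1)$, and $(-1,0)$. Fix a bump
supported within distance $1/4$ of the origin. Take
$K\geq\max\{4,b_0,b_1,b_2\}$, $a=1/K$, and $\varrho_1=\varrho_2=2$. The two
rollouts are
\[
  (x_t^{a})_t=(0,\,1/K,\,0,\,1/K),\qquad
  (x_t^{-a})_t=(0,\,-1/K,\,-2,\,-2K).
\]
The first returns to the center of the bump at time $2$. Nevertheless,
Theorem~\ref{thm:B}(i) applies with $M_2=K+1$, $g=K^2$, and
$C=\frac12(K+(K+1)^2)\leq K^2$, and it gives $\rho_P(\cX_3)\geq K-1$. For
$a\leq a_\star$, the right side of Eq.~\eqref{eq:main} is less than $K/2$,
because $d_2\leq1$ forces $a_{\mathrm{pass}}<1/(2K)$. At $a=1/K$ we also have
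$\delta_3=2K+1/K\neq2aG$, so the exact identity in part (ii) does need its
localization hypothesis.

\subsection{Analytic Residuals}

Under Assumption~\ref{ass:free}, in any dimension, the function
\[
  \phi(z)=e^{-\|z-z_\tau^0\|^2}
  \prod_{w\in W}\frac{\|z-w\|^2}{\|z_\tau^0-w\|^2}
\]
is a real-analytic probe with finite $b_0,b_1,b_2$. Its support is the whole
space, so localization fails whenever $\tau<T-1$. Suppose that $r_0$ is real
analytic, $\mu_0,\mu_1,\mu_2>0$, and Assumption~\ref{ass:nominal} holds. Let
$0<a\leq a_{\mathrm{class}}$ with $aM_s<\varrho_s$ for every $s$. Then
$r_{\pm a}$ are real-analytic members of $\Csm$. The proof uses soundness only
for these two residuals, so Eq.~\eqref{eq:main} holds even for tubes that are
sound only over the real-analytic members of $\Csm$.

\subsection{Sharpness of the Second-Order Term}

Let $T=2$, $R_{\max}=1/2$, and $H_1=H_2=\varrho_1=1$. For $K\geq1$, let
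$f_0(x,u)=Kv(x)$, where
\[
  v(0)=0,\qquad v'(0)=1,\qquad v''(x)=-\tanh(Kx).
\]
The function $v$ is odd and increasing on $[-1,1]$, and $v(1/2)\to3/8$ as
$K\to\infty$. Choose a bump with $0\leq\phi\leq1$, dilated so that
$b_1,b_2\leq2$. Place the sample and the query $(0,u_1)$ at distance at least
$1$ from its support. Then $g=K$, $C=\frac12(1+K\tanh K)\leq K$, and
$a_\star=1/2$.

Every rollout with residual in $\Csm$ has $|x_1|\leq1/2$ and
$|x_2|\leq Kv(1/2)+1/2$. Hence some sound tube has terminal half-width
$(3/8+o(1))K$. On the other hand,
$a_\star g-\theta Ca_\star^2=(1/2-\theta/8+o(1))K$. The width bound therefore
fails in general if $C$ is replaced by $\theta C$ for any fixed $\theta<1$.

\section{Related Work}

\paragraph{The original proof.}
The proof of \citet{huang2026} is the only earlier proof of the plan-dependent
bound that we know. It is elementary and also uses Eq.~\eqref{eq:calculus}, but
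applies it to $F_s^0$. That map describes a perturbed rollout only where the
bump vanishes, so their deviation estimate and their localization statement
depend on each other and are proved together. Applying Eq.~\eqref{eq:calculus}
to $F_s^\alpha$ removes this dependence. Equation~\eqref{eq:telescope} is the
one-trajectory counterpart of their recursion for $\delta_s$ and its solution.

\paragraph{Error propagation.}
The closest precedent for our step is a standard comparison of solutions of
differential equations, recalled by \citet[Appendix~II]{kacewicz2018}. It uses
the Lipschitz constant of the perturbed vector field and evaluates the
perturbation only on the unperturbed solution. We use the same splitting in
discrete time and to one higher order. The telescoping sum is discrete variation
of constants, and weighting local defects by an adjoint such as $B_s$ is common
in numerical error analysis \citep{pierce2004}.

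\paragraph{Information limits.}
Lower bounds from two inputs with identical data are classical
\citep{traub1988}. Bump constructions give lower bounds for estimating
differential equations \citep{schotz2024} and for sampling-based reachability
\citep{dietrich2025}. \citet{liu2026} prove minimax bounds for recovering
reachable sets from endpoint samples. A recent preprint uses a bump to obtain a
qualitative closed-loop obstruction similar to Theorem~\ref{thm:A}
\citep[Proposition~2]{surrogates2026}. Analytic functions that vanish at the
nodes, including Gaussians times polynomials, are established replacements for
bumps \citep{karvonen2022,goda2024}, and our analytic probe is of this kind.

\section{Conclusion}

Under $C^2$ bounds and for small admissible amplitudes, the plan-dependent width
bound needs two properties of the perturbation. It must keep the residual in the
declared class, and it must satisfy the finitely many interpolation conditions
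in Eq.~\eqref{eq:probe}. Its support plays no role. The bound then follows from
Taylor's inequality and one telescoping sum, with the constants of
\citet{huang2026} unchanged.

\appendix

\section{Correspondence with the Original Main Statement}

Because $W$ is finite, Assumption~\ref{ass:free} is equivalent to the positive
sample gap and query isolation required by \citet{huang2026}. Each of their
bumps is a bump in our sense. Their $r^{(\pm)}$, $G_{T,\tau}$, and
$C_{T,\tau,P}$ are our $r_{\pm a}$, $G$, and $C$. Their projected tail gain
$PG_{T,s+1}=PA_{T-1}\cdots A_{s+1}$ is our $B_{s+1}$. The threshold $a_\star$ is
identical. They choose $k$ to maximize $g$, whereas we allow every $k$. Their
class-membership condition also lists $a\leq R_{\max}$, which follows from
$r_{\pm a}\in\Csm$ by evaluating at $z_\tau^0$. The clauses of their Theorem~S1
appear as follows.

\begin{center}
\begin{tabular}{@{}ll@{}}
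\toprule
Clause of Theorem~S1 & Location here\\
\midrule
Level A: exact separation and infinite width & Theorem~\ref{thm:A}\\
Level A: the trilemma & Corollary~\ref{cor:trilemma}\\
Level B: affine separation and width & Theorem~\ref{thm:B}(ii)\\
Level B: class membership and localization for $a\leq a_\star$
  & Theorem~\ref{thm:B}(iii)\\
Level B: nonlinear separation and width for $a\leq a_\star$
  & Theorem~\ref{thm:B}(i) and (iii)\\
Level B: no sound half-width cap below $\frac12\|P\delta_T\|$
  & Theorem~\ref{thm:B}(i) and (ii)\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
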